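# An Approximation Trichotomy for Metric Partitioning with Prescribed Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Split a finite metric space into clusters of prescribed sizes, and pay the distance between two points whenever their clusters are adjacent in a given *pattern* graph. Metric MIN-BISECTION, MIN-$k$-UNCUT and $k$-CONSENSUS CLUSTERING reduce to problems of this form, and each has its own polynomial time approximation scheme (PTAS). With clusters of size one, the problem is metric QUADRATIC ASSIGNMENT for graphs.

This paper classifies the problem for every hereditary class of patterns. Assuming the Exponential Time Hypothesis, exactly one of three things happens: there is a PTAS; there is a quasi-polynomial time scheme but no PTAS; or it is NP-hard to approximate within $n^{1-\gamma}$ for every $\gamma>0$. Explicit forbidden subgraphs decide which. A single deterministic algorithm gives all the positive results, with exact cluster sizes and no assumption of density or balance.

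## 1 Introduction

We determine which metric partitioning problems with prescribed cluster sizes have approximation schemes. There are three reasons to want such a classification.

**Application.** A pattern says which clusters should be compact and which pairs of clusters should be near each other. Different patterns give min-sum clustering, minimum cuts with given sizes, clustering with outliers, and the placement of a communication network on a set of sites.

**Answering a theoretical question.** Coleman and Wirth [6] describe a dichotomy: a clustering problem tends to have a PTAS when the number of clusters is fixed, and to be hard otherwise. Their PTAS for $k$-CONSENSUS CLUSTERING led them to metric cut problems with prescribed sizes, about which little was known. For these problems, the number of clusters turns out not to be the dividing line. One pattern with two clusters has no PTAS, while some classes with arbitrarily many clusters have one. We identify three obstructions and prove that there are no others.

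**Theoretical techniques.** Coleman and Wirth analyse their rebalancing step by splitting a permutation into short orbits. We turn this device into a rounding algorithm. Its error is proportional to the optimum, however small the optimum is compared with the diameter of the space.

## 2 Background

### 2.1 Problem definitions

A *pattern* is a finite undirected graph in which loops are allowed. A vertex is adjacent to itself exactly when it has a loop. A class $\mathcal H$ of patterns is *hereditary* if it is closed under isomorphism and vertex deletion.

An instance of MIN-$\mathcal H$-PARTITION consists of a pattern $H\in\mathcal H$ on the vertex set $[k]$, nonnegative integers $n_1,\dots,n_k$ with sum $n$, and a metric $\delta$ on a set $V$ of $n$ points. We seek a clustering $\mathcal C:V\to[k]$ that gives cluster $p$ exactly $n_p$ points and minimizes

$$\sum_{\{u,v\}\subseteq V}A_{\mathcal C(u)\mathcal C(v)}\,\delta(u,v),\tag{2.1}$$

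where $A$ is the adjacency matrix of $H$. Both $k$ and $H$ are part of the input. Empty clusters can be deleted, so we may assume $k\le n$.

In MIN-$A$-PARTITION, $A$ is instead a fixed symmetric matrix of nonnegative rationals. Its pattern is the graph of its positive entries.

The algorithms allow distinct points at distance zero; the hardness results do not use this. Running times omit a factor polynomial in the input length. ETH is the Exponential Time Hypothesis [15].

### 2.2 Results

**Definition 1.**

- A *comb* of order $m$ consists of vertices $a_1,\dots,a_m$ and $b_1,\dots,b_m$ such that $b_p$ and $b_q$ are non-adjacent for $p\neq q$, and $a_p$ is adjacent to $b_q$ exactly when $p=q$. If $b_p$ has a loop, $a_p=b_p$ is allowed. The *comb number* of a pattern is the largest order of a comb in it.
- A *bystander* is a loopless vertex that is adjacent to no end of some edge or loop.
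- A *double clique* is a pattern in which every vertex has a loop and the vertex set is the union of two cliques. The edges between the cliques are arbitrary.

**Theorem 1.** *Let $\mathcal H$ be a hereditary class of patterns.*

*(a) If the comb number is unbounded on $\mathcal H$, then MIN-$\mathcal H$-PARTITION is NP-hard to approximate within $n^{1-\gamma}$, for every $\gamma>0$.*

*(b) If it is bounded, then for every fixed $\epsilon>0$ there is a deterministic $(1+\epsilon)$-approximation running in time $n^{O(\log^2 n)}$.*

*(c) In case (b), there is a deterministic PTAS if no member of $\mathcal H$ has a bystander and some double clique lies outside $\mathcal H$. Otherwise there is no PTAS, unless ETH fails.*

For a fixed number of clusters, arbitrary weights can be allowed.

**Theorem 2.** *For every fixed $A$ and $\epsilon>0$, MIN-$A$-PARTITION has a deterministic $(1+\epsilon)$-approximation running in time $n^{O(\log n)}$. If the pattern of $A$ has no bystander, there is a deterministic PTAS. If it has one, then under ETH there is no polynomial time $(2-\gamma)$-approximation for any $\gamma>0$.*

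### 2.3 Applications

Table 1 lists some consequences.

*Table 1: Approximability with prescribed sizes. Each family is taken with its induced subgraphs. "Fixed $k$" means at most $k$ vertices, for a constant $k\ge4$. "QPTAS only" means a quasi-polynomial scheme and, under ETH, no PTAS.*

| Patterns | Fixed $k$ | Unrestricted |
|---|---|---|
| isolated loops (MIN-$k$-UNCUT) | PTAS | $n^{1-\gamma}$-hard |
| loopless cliques (minimum cut) | PTAS (see [9]) | PTAS |
| isolated loops and one outlier cluster | QPTAS only | $n^{1-\gamma}$-hard |
| paths with all loops | PTAS | $n^{1-\gamma}$-hard |
| loopless paths | QPTAS only | $n^{1-\gamma}$-hard |
| loopless threshold graphs | QPTAS only | QPTAS only |
| double cliques | PTAS | QPTAS only |
| complements of forests, with all loops | PTAS | PTAS |

The first entry contains the main theorem of [6]. As observed there, once the cluster sizes are fixed, the metric CORRELATION CLUSTERING cost is twice the MIN-$k$-UNCUT cost plus a constant. It is also at least the MIN-$k$-UNCUT cost. A $(1+\epsilon)$-approximation for the latter is therefore a $(1+2\epsilon)$-approximation for the former, and the sizes can be enumerated.

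Taking all sizes to be one gives a scheme for finding the cheapest spanning copy, in a metric space, of any graph of bounded comb number.

### 2.4 Prior work on metric partitioning and quadratic assignment

For metric MIN-$k$-UNCUT with free cluster sizes, Indyk [16] gave a PTAS when $k=2$, and Fernandez de la Vega *et al.* [10] gave one for every fixed $k$. Karthik *et al.* [18] recently obtained a fixed-parameter scheme, which on that problem is much faster than ours. With prescribed sizes and fixed $k$, Guttmann-Beck and Hassin [13] gave a 2-approximation.

Fernandez de la Vega, Karpinski and Kenyon [9] gave a PTAS for metric MIN-BISECTION and for minimum cuts with other size constraints. Schemes for $k$-CONSENSUS CLUSTERING appear in [4, 6, 17]. Each of these metric results concerns one particular family of patterns.

Queyranne [22] showed that metric QUADRATIC ASSIGNMENT has no constant-factor approximation unless P = NP. Hassin, Levin and Sviridenko [14] obtained approximations and hardness results for special classes of graphs.

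Arora, Frieze and Kaplan [2] approximate QUADRATIC ASSIGNMENT with bounded coefficients to additive error $\epsilon n^2$ in quasi-polynomial time. Dahan *et al.* [7] do so in polynomial time when the instance has bounded VC-dimension. Our guarantee is multiplicative, and the metric is unrestricted.

### 2.5 Outline of paper

Section 3 explains the ideas and their origins. Section 4 states the algorithm, and Section 5 analyses it. Section 6 gives the hardness results. One structural lemma and one reduction are proved in the Appendix.

## 3 Proof Techniques

We replace each cluster by as many *positions* as it has points, and look for a bijection from positions to points.

**Representatives.** If there is no large comb, then few low-degree positions have low-degree neighbours. We use this to give every position one of a few representative points, so that the degree-weighted distance from the optimal solution to the representatives is $O(\mathrm{OPT})$. Every later error is charged to this quantity. The construction uses greedy filtering, as in facility location [24].

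**Sampling.** We linearize the objective by guessing a sample of the optimal solution, following [3, 2]. The sample is biased towards distant points, as in [11, 9], and VC-dimension bounds its size, as in [7]. A sample of constant size cannot give good estimates at all $n$ points. When there is no bystander, however, the points that do not compete for a position of small degree are weighted heavily in the optimum. Their errors can be charged to their distances from the representatives.

**Rounding.** As in [2], we merge perfect matchings by choosing one of two matchings on each alternating cycle. Long cycles cause correlations. We cannot cut them and repair the damage arbitrarily, since one misplaced point may cost far more than the optimum. Instead we use the small-loops exchange of Coleman and Wirth [6, Remark 1], applied only to positions with the same representative and similar degree.

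## 4 The Algorithm

### 4.1 Notation

Let $P=[n]$ be the set of positions, of which $n_p$ belong to cluster $p$. For $i,j\in P$, possibly equal, let $w_{ij}$ be the entry of $A$ for their clusters. After scaling, every nonzero $w_{ij}$ lies in $[\omega,1]$ for a constant $\omega>0$. We may assume that some $w_{ij}$ is nonzero.

Let $N(i)=\{j:w_{ij}>0\}$ be the set of *neighbours* of $i$, and let $d_i=|N(i)|$ be its *degree*. A comb or bystander in this graph on $P$ gives one in the pattern. Let the constant $t\geq1$ bound the comb number; for a fixed matrix take $t=k$.

Number the positions so that $d_1\le\dots\le d_n$. The *scale* $D_i$ is the least power of two that is at least $d_i$, with $D_i=0$ if $d_i=0$. Define

$$W_D=\{i: d_i\le D\text{ and }d_j\le D\text{ for some }j\in N(i)\}.$$

For $0<\epsilon\le1$, fix the constants

$$\theta=\frac1{192t^2},\qquad \Gamma=\frac{256}{\omega\theta^2},\qquad T=\Big\lceil\frac{11\Gamma}{\epsilon}\Big\rceil,\qquad \Lambda=T^2 .$$

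Position $i$ is *core* if $1\le d_i\le\Lambda i$. Let $P_D$ be the set of core positions of scale $D$, and let $\ell$ be the number of nonempty sets $P_D$. Then $\ell\le\min\{k,\,2+\log_2n\}$. Put

$$K=4\ell/\theta,\qquad D_{\rm pin}=K\ell\Lambda^2 .$$

An *assignment* is a bijection $\pi:P\to V$, which we identify with its permutation matrix. For a nonnegative $P\times V$ matrix $x$ whose rows sum to one, define

$$\Phi^x(i,u)=\sum_{j>i}w_{ij}\sum_v x_{jv}\,\delta(u,v),\qquad Q(x)=\langle x,\Phi^x\rangle=\sum_{i,u}x_{iu}\Phi^x(i,u).$$

For an assignment, $Q$ is the cost (2.1). Fix an optimal assignment $\pi^*$, and write $\Phi^*=\Phi^{\pi^*}$ and $\mathrm{OPT}=Q(\pi^*)$.

We measure a $P\times V$ matrix $e$ by the norm

$$\|e\|=\max_{\pi}\sum_i|e(i,\pi(i))|,$$

where $\pi$ ranges over assignments. By Birkhoff's theorem, $|\langle x,e\rangle|\le\|e\|$ for every doubly stochastic $x$.

### 4.2 The phases

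To *guess* is to try all possibilities. A guess for which some step is undefined is discarded, and the cheapest assignment found is returned.

**Phase Zero:** Guess at most $K$ positions and their images under $\pi^*$. Use them to give each position $i$ a representative $z_i\in V$, with at most $K$ distinct representatives in all (Section 5.2). Define

$$R(x)=\sum_iD_i\sum_ux_{iu}\,\delta(u,z_i).$$

**Phase One:** For each nonempty $P_D$, guess a weighted sample of at most $M$ pairs $(j,\pi^*(j))$. Use the samples to form an estimate $\tilde\Phi$ of $\Phi^*$. Section 5.3 specifies $M$ and $\tilde\Phi$.

**Phase Two:** Guess $\pi^*$ on $W_{D_{\rm pin}}$, and call these positions *pinned*. Among doubly stochastic matrices that agree with $\pi^*$ on the pinned positions, find $x$ minimizing

$$F(x)=\langle x,\tilde\Phi\rangle+\|\Phi^x-\tilde\Phi\|+\frac{10}{T}R(x).$$

**Phase Three:** Round $x$ to an assignment (Section 5.5).

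## 5 Analysis of the Algorithm

We follow the run in which all guesses are correct. Write $r_i=\delta(\pi^*(i),z_i)$ and $R^*=R(\pi^*)=\sum_iD_ir_i$.

### 5.1 Structure of the pattern

An earlier non-core neighbour $i$ of $j$ satisfies $i<d_i/\Lambda\le d_j/\Lambda$. Hence

$$\text{every position } j \text{ has at most } d_j/\Lambda \text{ earlier non-core neighbours.}\tag{5.1}$$

If $j$ itself is not core, it has at most $d_j/\Lambda$ earlier neighbours of any kind.

Call a set *independent* if no two distinct members are adjacent. Its members may have loops.

**Lemma 1.** *If $I$ is an independent set of positions of degree at most $D$, then $|N(I)|\le tD$. Moreover, $|W_D|\le2tD$.*

*Proof.* Take a minimal $I'\subseteq I$ with $N(I')=N(I)$. Each member of $I'$ has a neighbour adjacent to no other member. This is a comb, so $|I'|\le t$ and $|N(I)|\le tD$.

Now let $I$ be a maximal independent subset of $W_D$. Then $W_D\setminus I\subseteq N(I)$ has size at most $tD$. Take a minimal set $J$ of positions of degree at most $D$ with $I\subseteq N(J)$. Each member of $J$ has a neighbour in $I$ adjacent to no other member of $J$. This too is a comb, so $|J|\le t$ and $|I|\le tD$. ∎

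Call a problem *tame* if it satisfies the conditions under which Theorem 1 or Theorem 2 asserts a PTAS. The next lemma is proved in Appendix A.1.

**Lemma 2.** *For a tame problem there is a constant $\kappa$ such that every instance has the following properties.*

*(i) $\ell\le3+t(2+\log_2(\Lambda t))$.*

*(ii) If $W_D\ne\emptyset$, at most $4tD$ positions have degree at most $D$.*

*(iii) For any positions $j_1,\dots,j_M$, the vector $(w_{ij_1},\dots,w_{ij_M})$ takes at most $(M+1)^\kappa$ values as $i$ varies.*

### 5.2 Phase Zero

**Lemma 3.** *After guessing at most $K$ positions and their images, one can compute representatives, taking at most $K$ distinct values, with $R^*\le\Gamma\cdot\mathrm{OPT}$.*

*Proof.* For each nonempty $P_D$, fix a maximal independent subset $I_D$. By Lemma 1, $|P_D\setminus I_D|\le|N(I_D)|\le tD$. Each position $i$ of positive degree is declared either *light*, with a set $N'(i)\subseteq N(i)$, or *anchored* to a set $U$, as follows.

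1. If $i$ is not core, it is light, and $N'(i)$ consists of its later neighbours.
2. If $i\in I_D$, it is anchored to $U=N(I_D)$.
3. If $i\in P_D\setminus I_D$ and at least half its neighbours have degree above $24tD$, it is light, and $N'(i)$ consists of those neighbours.
4. Every other $i\in P_D$ is anchored to $U=W_{24tD}$.

For light $i$, the set $N'(i)$ consists of later positions and has size at least $d_i/2$. By (5.1), the number of sets $N'(i)$ containing a given $j$ is at most

$$\frac{d_j}{\Lambda}+\sum_{D<d_j/(24t)}tD\;\le\;\frac{d_j}{24}+\frac{d_j}{12}=\frac{d_j}8,\tag{5.2}$$

where $D$ ranges over powers of two.

For anchored $i\in P_D$ we have $|N(i)\cap U|\ge d_i/2\ge D/4$. Lemma 1 gives $|U|\le48t^2D$. Thus

$$|N(i)\cap U|\ge\theta|U|\qquad\text{and}\qquad d_i\le2|U|.\tag{5.3}$$

*Anchored positions.* Let $c_i=\sum_{j\in N(i)}\delta(\pi^*(i),\pi^*(j))$, so that $\sum_ic_i\le2\,\mathrm{OPT}/\omega$. Two positions anchored to $U$ *overlap* if they have at least $\theta^2|U|/4$ common neighbours in $U$. Each overlaps itself. Scan the positions anchored to $U$ in nondecreasing order of $c_i$, making a position a *pivot* if it overlaps no previous pivot.

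There are fewer than $2/\theta$ pivots. Otherwise, by (5.3) and inclusion–exclusion, the first $2/\theta$ would together have at least $2|U|-|U|/2$ neighbours in $U$. There are at most $2\ell$ sets $U$, and so at most $K$ pivots in all. The algorithm guesses the pivots, in order, and their images.

Set $z_i=\pi^*(i')$, where $i'$ is the first pivot that $i$ overlaps. Then $c_{i'}\le c_i$. Summing the triangle inequality over common neighbours gives $r_i\theta^2|U|/4\le c_i+c_{i'}$. By (5.3),

$$d_ir_i\le16c_i/\theta^2.\tag{5.4}$$

*Light positions.* Process these from last to first. Choose $z_i\in\{z_j:j\in N'(i)\}$ to minimize the average of $\delta(z_i,z_j)$ over $j\in N'(i)$.

Let $\alpha$ be the average of $\delta(\pi^*(i),z_j)$ over $j\in N'(i)$. The candidate nearest to $\pi^*(i)$ has average at most $2\alpha$, so $z_i$ does too. The triangle inequality gives $r_i\le3\alpha$, and hence

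$$d_ir_i\le6c_i+6\sum_{j\in N'(i)}r_j.\tag{5.5}$$

Positions of degree zero receive any existing representative. Summing (5.4) and (5.5), and using (5.2),

$$\sum_id_ir_i\le\frac{16}{\theta^2}\sum_ic_i+\frac34\sum_jd_jr_j .$$

Therefore $R^*\le2\sum_id_ir_i\le128\,\theta^{-2}\sum_ic_i\le\Gamma\cdot\mathrm{OPT}$. ∎

### 5.3 Phase One

We use the following standard consequence of symmetrization and Massart's lemma.

**Lemma 4** ([23, Chapter 26]). *Let $Y_1,\dots,Y_M$ be independent copies of a random vector $Y$ with entries in $[-s,s]$. Suppose that, in every outcome, the tuple $(Y_1(f),\dots,Y_M(f))$ takes at most $L$ values as the coordinate $f$ varies. Then*

$$\mathbb E\max_f\Big|\frac1M\sum_{m}Y_m(f)-\mathbb EY(f)\Big|\le2s\sqrt{\frac{2\ln(2L)}M}.$$

**Lemma 5.** *One can list $n^{O(\ell M)}$ matrices $\tilde\Phi$, one of which satisfies $\|\tilde\Phi-\Phi^*\|\le2R^*/\Lambda$. Here $M=O(\log n)$ in general, and $M$ is a constant for a tame problem.*

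*Proof.* Write $\Phi^*=\Phi^0+\sum_jE_j$, where

$$\Phi^0(i,u)=\sum_{j>i}w_{ij}\delta(u,z_j),\qquad E_j(i,u)=\mathbf 1[i<j]\,w_{ij}\big(\delta(u,\pi^*(j))-\delta(u,z_j)\big).$$

The algorithm knows $\Phi^0$. By the triangle inequality,

$$|E_j(i,u)|\le r_j,\qquad|E_j(i,u)-E_j(i,u')|\le2\delta(u,u').\tag{5.6}$$

If $j$ is not core, $E_j$ has at most $d_j/\Lambda$ nonzero rows. The non-core terms therefore have total norm at most $R^*/\Lambda$, and we omit them.

For a scale $D$, let $J_D$ be the set of members of $P_D$ that have an earlier neighbour. The other members have $E_j=0$. The set $J_D$ lies in $W_D$, and so does every nonzero row of $E_j$ for $j\in J_D$. Let $\rho_D=\sum_{j\in J_D}r_j$, and ignore the scales with $\rho_D=0$.

Let $s_D$ be the least integer multiple of $\max_{j\in J_D}r_j$ that is at least $\rho_D$. There are at most $n^3$ possibilities for $s_D$. Also $s_D\le2\rho_D$, so

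$$\sum_DDs_D\le2R^*.\tag{5.7}$$

Let $Y$ equal $(s_D/r_j)E_j$ with probability $r_j/s_D$, for each $j\in J_D$ with $r_j>0$, and zero otherwise. Its entries lie in $[-s_D,s_D]$, and its mean is $\sum_{j\in J_D}E_j$. Let $\hat E_D$ be the average of $M$ independent copies of $Y$, and put

$$e_D=\hat E_D-\sum_{j\in J_D}E_j,\qquad\tilde\Phi=\Phi^0+\sum_D\hat E_D .$$

The matrix $\tilde\Phi$ is determined by the numbers $s_D$ and the sampled pairs $(j,\pi^*(j))$, which the algorithm enumerates. It remains to prove

$$\sum_D\mathbb E\|e_D\|\le R^*/\Lambda.\tag{5.8}$$

*General case.* Lemma 4 gives $\mathbb E\max_{i,u}|e_D(i,u)|\le\eta s_D$, with $\eta=2\sqrt{2\ln(2n^2)/M}$. At most $2tD$ rows of $e_D$ are nonzero. By (5.7), the left side of (5.8) is at most $4t\eta R^*$, so $M=O(\log n)$ suffices.

*Tame case.* Let $m_D(u)=\max_i|e_D(i,u)|$. Apply Lemma 4 to the single column $u$. The indicators $\mathbf 1[i<j]$ for the sampled $j$ take at most $M+1$ joint values. By Lemma 2(iii), we may take $L=(M+1)^{\kappa+1}$. Thus $\mathbb E\,m_D(u)\le\eta s_D$, where now $\eta$ is independent of $n$ and tends to zero as $M$ grows.

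Let $\beta=32t\Lambda$, and let $Z$ be the set of representatives. Consider an entry $e_D(i,\pi^*(q))$ with $i\in W_D$. If $d_q\le\beta D$, bound it by $m_D(\pi^*(q))$. Otherwise compare it with $e_D(i,z_q)$. An assignment uses each row and each column once, so

$$\|e_D\|\le\sum_{q:\,d_q\le\beta D}m_D(\pi^*(q))+|W_D|\sum_{z\in Z}m_D(z)+\sum_{q:\,d_q>\beta D}\max_i\big|e_D(i,\pi^*(q))-e_D(i,z_q)\big|.$$

Since $W_{\beta D}\supseteq J_D\neq\emptyset$, the first sum has at most $4t\beta D$ terms, by Lemma 2(ii). For the last sum, (5.6) gives

$$\mathbb E\max_i|Y(i,u)-Y(i,u')|\le2|J_D|\,\delta(u,u').$$

The same bound holds with $\hat E_D$ or $\sum_{j\in J_D}E_j$ in place of $Y$. The term for $q$ therefore has expectation at most $4|J_D|r_q\le8tDr_q$.

For fixed $q$, the scales $D<d_q/\beta$ sum to at most $2d_q/\beta$. Together with (5.7), this gives

$$\sum_D\mathbb E\|e_D\|\le(8t\beta+4tK)\,\eta R^*+\frac{16t}{\beta}R^* .$$

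The last term is $R^*/(2\Lambda)$. By Lemma 2(i), $K$ is bounded by a constant, so a constant $M$ makes the first term at most $R^*/(2\Lambda)$. ∎

### 5.4 Phase Two

**Lemma 6.** *A minimizer $x$ of $F$ can be found in polynomial time. It satisfies $Q(x)+\frac{10}TR(x)\le(1+\epsilon)\mathrm{OPT}$.*

*Proof.* By duality for bipartite matching, $\|e\|$ is the minimum of $\sum_i\alpha_i+\sum_u\alpha'_u$ subject to $\alpha_i+\alpha'_u\ge\pm e(i,u)$. Since $\Phi^x$ and $R(x)$ are linear in $x$, minimizing $F$ is a linear program.

We have $Q(x)\le\langle x,\tilde\Phi\rangle+\|\Phi^x-\tilde\Phi\|$, and $\pi^*$ is feasible. Lemmas 5 and 3 give

$$Q(x)+\frac{10}TR(x)\le F(\pi^*)\le\mathrm{OPT}+2\|\Phi^*-\tilde\Phi\|+\frac{10}TR^*\le\mathrm{OPT}+\frac{11}TR^*\le(1+\epsilon)\mathrm{OPT}.\qquad∎$$

### 5.5 Phase Three

The function $Q$ is affine in each row. Moving mass $\mu$ in row $i$ from $u$ to $u'$ changes $Q$ by at most

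$$\mu d_i\,\delta(u,u')\le\mu D_i\big(\delta(u,z_i)+\delta(u',z_i)\big).\tag{5.9}$$

The main step merges two assignments into one.

**Lemma 7.** *Let $y$ be a convex combination of assignments that agree on the pinned positions, and let $\lambda\sigma$ and $\mu\pi$ be two of its terms. Given $c\ge0$, one can replace these in polynomial time by one term $(\lambda+\mu)\sigma'$, where $\sigma'$ is an assignment with the same pinned values, so that the resulting matrix $y'$ satisfies*

$$Q(y')+cR(y')\le Q(y)+\Big(c+\frac8\Lambda\Big)R(y).$$

*Proof.* The *type* of a core position $i$ is $(D_i,z_i)$. There are at most $K\ell$ types. Consider the orbits of the permutation $\sigma^{-1}\pi$ of $P$. Pinned positions are fixed points.

*Shortening the orbits.* In each orbit with $h>\Lambda$ core positions, list these in cyclic order from some starting point. Mark those numbered $1,\Lambda+1,2\Lambda+1,\dots$. This marks $\lceil h/\Lambda\rceil\le2h/\Lambda$ positions. By averaging, we can choose the starting points so that the marked positions contribute at most $2R(\pi)/\Lambda$ to $R(\pi)$. Cutting just after each mark divides the orbit into arcs, each containing one mark and at most $\Lambda$ core positions.

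While some orbit contains two marked positions of the same type, exchange their images under $\pi$. Each exchange splits an orbit in two, so the process ends, with an assignment $\pi'$. An exchange only changes the way in which arcs are joined. Every orbit of $\sigma^{-1}\pi'$ is therefore an unmarked original orbit or a union of at most $K\ell$ arcs. In either case it has at most $K\ell\Lambda$ core positions.

Exchanges within a type preserve the contribution of the marked positions to $R$. Let $y_1$ be $y$ with $\pi'$ in place of $\pi$. Then $R(y_1)=R(y)$, and (5.9) gives

$$Q(y_1)\le Q(y)+\frac{4\mu}{\Lambda}R(\pi)\le Q(y)+\frac4\Lambda R(y).$$

*Merging.* The maps $\sigma$ and $\pi'$ send each orbit of $\sigma^{-1}\pi'$ onto the same set of points. Independently on each orbit, let $\sigma'$ follow $\sigma$ with probability $\lambda/(\lambda+\mu)$, and $\pi'$ otherwise. Then $\sigma'$ is an assignment and $\mathbb Ey'=y_1$.

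On each orbit, $y'-y_1$ is a random multiple of $\sigma-\pi'$. The multiplier has mean zero and variance $\lambda\mu$. Thus $\mathbb EQ(y')-Q(y_1)$ equals

$$\lambda\mu\sum_{\substack{i<j\\ \text{same orbit}}}w_{ij}\big[\delta(\sigma i,\sigma j)-\delta(\sigma i,\pi'j)-\delta(\pi'i,\sigma j)+\delta(\pi'i,\pi'j)\big].$$

Each bracket is at most $2\delta(\sigma j,\pi'j)$.

Suppose that $j$ has an earlier neighbour in its orbit. Then $j$ is not a fixed point, so it is not pinned. As it has an earlier neighbour, this forces $d_j>D_{\rm pin}$. By (5.1), the number of earlier neighbours in its orbit is at most $K\ell\Lambda+d_j/\Lambda\le2d_j/\Lambda$. Consequently

$$\mathbb EQ(y')-Q(y_1)\le\frac{4\lambda\mu}\Lambda\big(R(\sigma)+R(\pi')\big)\le\frac4\Lambda R(y).$$

The required inequality holds in expectation. Its left side is a quadratic polynomial in independent choices, so the method of conditional expectations finds a suitable $\sigma'$. ∎

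**Lemma 8.** *From $x$, one can compute in time $n^{O(T)}$ an assignment of cost at most $Q(x)+\frac{10}TR(x)$.*

*Proof.* Write $x$ as a convex combination of at most $n^2$ assignments. They agree on the pinned positions. Let $\pi$ be drawn from this distribution, and let $y$ be the average of $T$ independent draws. Then $\mathbb ER(y)=R(x)$ and

$$\mathbb EQ(y)=\Big(1-\frac1T\Big)Q(x)+\frac1T\,\mathbb EQ(\pi).$$

By (5.9), $Q(\pi)\le Q(x)+R(x)+R(\pi)$. Hence $\mathbb EQ(y)\le Q(x)+\frac2TR(x)$. Trying all $T$-tuples, we find $y$ with

$$Q(y)+\frac8TR(y)\le Q(x)+\frac{10}TR(x).$$

Apply Lemma 7 a total of $T-1$ times, taking $c=8m/\Lambda$ when $m$ further merges remain. The result is an assignment of cost at most $Q(y)+\frac{8(T-1)}{\Lambda}R(y)\le Q(y)+\frac8TR(y)$. ∎

*Proof of the positive parts of Theorems 1 and 2.* By Lemmas 6 and 8, the algorithm returns a $(1+\epsilon)$-approximation. Lemma 1 shows that at most $2tD_{\rm pin}=O(\ell^2)$ positions are pinned. The total running time is therefore $n^{O(\ell^2+\ell M)}$.

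In general $\ell$ and $M$ are $O(\log n)$. For a fixed matrix, $\ell\le k$. For a tame problem both are bounded by constants, by Lemmas 2 and 5. ∎

## 6 Hardness

Each obstruction has its own reduction. The first is a packing argument of the kind used by Queyranne [22].

**Lemma 9.** *If the comb number is unbounded on a hereditary class $\mathcal H$, then MIN-$\mathcal H$-PARTITION is NP-hard to approximate within $n^{1-\gamma}$.*

*Proof.* Whenever $b_p$ has a loop, take $a_p=b_p$. By Ramsey's theorem, there are arbitrarily large combs in which the $b_p$ agree on having loops, the $a_p$ agree on having loops, and the $a_p$ are pairwise adjacent or pairwise non-adjacent. These choices and the order determine the induced pattern. One choice occurs for all orders, by heredity. So a member of $\mathcal H$ consisting of a comb of order $m$ can be constructed in polynomial time.

Take an instance of the strongly NP-hard problem 3-PARTITION [12]. It has $m=3g$ integers $s_p\in(B/4,B/2)$ with sum $gB$, to be split into $g$ sets of sum $B$. Let $L=(gBm^2)^{\lceil1/\gamma\rceil}$. Create $g$ sites with $BL$ points each, so that $n=gBL$. Distances are $n^{-2}$ within a site and $1$ between sites.

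Call the union of clusters $a_p$ and $b_p$ *group* $p$, and give it total size $s_pL$. If $a_p\ne b_p$, give $a_p$ size one. For a yes-instance, each group can be placed within one site, at total cost at most $m^2$.

Now take any solution for a no-instance. Choose a point of each cluster $a_p$ as the *head* of group $p$. Its distance to every other point of the group is charged. Some site contains the heads of groups of total size at least $(B+1)L$. At least $L$ points of those groups lie elsewhere, so the cost is at least $L$. Finally, $L/m^2>n^{1-\gamma}$. ∎

**Lemma 10.** *Under ETH, a fixed pattern or matrix with a bystander admits no polynomial time $(2-\gamma)$-approximation.*

*Proof.* Manurangsi [19] proves the following under ETH, for some constant $c>0$. Given an $n$-vertex graph and an integer $s$, no polynomial time algorithm can distinguish between the case that there is an $s$-clique and the case that every $s$ vertices span at most $n^{-1/(\log\log n)^c}\binom s2$ edges.

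Give edges length 1 and non-edges length 2. Give the bystander size $n-s$, and consider an edge or loop with no end adjacent to it. If an end has a loop, give that end size $s$. Otherwise give the two ends sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. All other clusters are empty.

The number $X$ of charged pairs is at least $\frac12\binom s2$, and all have the same weight. In units of that weight, the optimum is $X$ in the first case and $(2-o(1))X$ in the second. ∎

**Lemma 11.** *Under ETH, if $\mathcal H$ contains every double clique, then MIN-$\mathcal H$-PARTITION has no PTAS.*

The proof is in Appendix A.2. Lemmas 9–11 complete the proofs of Theorems 1 and 2.

## 7 Conclusions

For metric partitioning with prescribed sizes, large combs are the only obstruction to a quasi-polynomial approximation scheme. Bystanders and double cliques are the only further obstructions to a PTAS. In particular, unless P = NP, every hereditary class with a polynomial time $n^{0.99}$-approximation has a quasi-polynomial time $(1+\epsilon)$-approximation.

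The exponents in our running times are very large. It would be useful to know which tame problems can be approximated in time $f(\epsilon)\,n^{O(1)}$, as MIN-$k$-UNCUT with free sizes can [18]. We also leave open whether $\log^2n$ in Theorem 1(b) can be replaced by $\log n$.

## References

[1] Aaronson, S., Impagliazzo, R., and Moshkovitz, D. AM with multiple Merlins. In *Proc. CCC* (2014).

[2] Arora, S., Frieze, A., and Kaplan, H. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming 92* (2002).

[3] Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences 58* (1999).

[4] Bonizzoni, P., Della Vedova, G., and Dondi, R. A PTAS for the minimum consensus clustering problem with a fixed number of clusters. In *Proc. ICTCS* (2009).

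[5] Bousquet, N., Lagoutte, A., Li, Z., Parreau, A., and Thomassé, S. Identifying codes in hereditary classes of graphs and VC-dimension. *SIAM Journal on Discrete Mathematics 29* (2015). arXiv:1407.5833.

[6] Coleman, T., and Wirth, A. A polynomial time approximation scheme for $k$-consensus clustering. In *Proc. SODA* (2010).

[7] Dahan, A., Grohe, M., Neuen, D., and Novotný, T. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584 (2026).

[8] Dinur, I. The PCP theorem by gap amplification. *Journal of the ACM 54* (2007).

[9] Fernandez de la Vega, W., Karpinski, M., and Kenyon, C. Approximation schemes for metric bisection and partitioning. In *Proc. SODA* (2004).

[10] Fernandez de la Vega, W., Karpinski, M., Kenyon, C., and Rabani, Y. Approximation schemes for clustering problems. In *Proc. STOC* (2003).

[11] Fernandez de la Vega, W., and Kenyon, C. A randomized approximation scheme for metric MAX-CUT. *Journal of Computer and System Sciences 63* (2001).

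[12] Garey, M., and Johnson, D. *Computers and Intractability*. Freeman, 1979.

[13] Guttmann-Beck, N., and Hassin, R. Approximation algorithms for min-sum $p$-clustering. *Discrete Applied Mathematics 89* (1998).

[14] Hassin, R., Levin, A., and Sviridenko, M. Approximating the minimum quadratic assignment problems. *ACM Transactions on Algorithms 6* (2009).

[15] Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences 63* (2001).

[16] Indyk, P. A sublinear time approximation scheme for clustering in metric spaces. In *Proc. FOCS* (1999).

[17] Karpinski, M., and Schudy, W. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. In *Proc. STOC* (2009).

[18] Karthik C. S., Lee, E., Rabani, Y., Schwiegelshohn, C., and Zhou, S. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148 (2026).

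[19] Manurangsi, P. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *Proc. STOC* (2017).

[20] O'Donnell, R., Wright, J., Wu, C., and Zhou, Y. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In *Proc. SODA* (2014).

[21] Papadimitriou, C., and Yannakakis, M. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences 43* (1991).

[22] Queyranne, M. Performance ratio of polynomial heuristics for triangle inequality quadratic assignment problems. *Operations Research Letters 4* (1986).

[23] Shalev-Shwartz, S., and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

[24] Shmoys, D., Tardos, É., and Aardal, K. Approximation algorithms for facility location problems. In *Proc. STOC* (1997).

## A Proofs

### A.1 Proof of Lemma 2

There is no bystander, so the non-neighbours of a loopless position span no edge or loop. It follows that two non-adjacent positions are both looped or both loopless, and that non-adjacency is an equivalence relation on the loopless positions. Call its classes *blocks*. A member of a block is adjacent to exactly the positions outside it.

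**(i)** At most one block has more than $n/2$ members. All other loopless positions have degree in $[n/2,n]$. The loopless positions therefore occupy at most three scales.

If there are looped positions, let $j_0$ be the first. For $h\ge1$, let $j_h$ be the first core position with $d_{j_h}>\Lambda t\,d_{j_{h-1}}$, if one exists.

Suppose that $j_t$ exists. Put $b_0=j_0$. For $h=1,\dots,t$, choose a position $b_h\le j_h$ outside $N(b_0)\cup\dots\cup N(b_{h-1})$. This is possible because the union has size at most

$$t\,d_{j_{h-1}}<d_{j_h}/\Lambda\le j_h .$$

Each of $b_1,\dots,b_t$ is non-adjacent to $j_0$, and so has a loop. Then $b_0,\dots,b_t$ form a comb of order $t+1$, a contradiction.

The degrees of the looped core positions thus lie in at most $t$ intervals $[d_{j_h},\Lambda t\,d_{j_h}]$. Each interval meets at most $2+\log_2(\Lambda t)$ scales.

**(ii)** Since $W_D\neq\emptyset$, there is an edge or loop whose ends have degree at most $D$. Every loopless position is adjacent to one of these ends, so there are at most $2D$ loopless positions. Every looped position of degree at most $D$ lies in $W_D$. By Lemma 1 the total is at most $2D+2tD\le4tD$.

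**(iii)** A fixed matrix has at most $k$ distinct rows, so $\kappa=k$ suffices.

For a class $\mathcal H$, we use a theorem of Bousquet *et al.* [5, Theorem 3.3]: if closed neighbourhoods have unbounded VC-dimension in a hereditary class of simple graphs, then the class contains all bipartite graphs, all co-bipartite graphs, or all split graphs.

Apply this to the members of $\mathcal H$ in which every vertex has a loop, with the loops erased. This class omits the edgeless graph on $t+1$ vertices, which is both bipartite and split. It omits a co-bipartite graph, since $\mathcal H$ omits a double clique. Its VC-dimension is therefore at most some constant $\kappa_0\ge1$.

A looped position is adjacent to every loopless position. By the Sauer–Shelah lemma, the looped positions $i$ give at most $(M+1)^{\kappa_0}$ vectors. The blocks are disjoint, so the loopless positions give at most $M+1$ vectors. Take $\kappa=\kappa_0+1$. ∎

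### A.2 Proof of Lemma 11

The reduction groups variables into sets of square-root size, in the spirit of birthday repetition [1]. It keeps these sets in place using the robust asymmetry of a random matrix, an idea found in [20]. Notation in this subsection is local.

We start from a standard consequence of ETH, obtained from the sparsification lemma [15], Dinur's PCP of quasi-linear size [8], and the reductions of [21]. There are constants $\Delta\ge2$ and $\gamma_0>0$ such that no algorithm running in time $2^{O(N^{2/3})}$ estimates, to within $\gamma_0N$, the maximum cut of a graph with at most $N$ vertices, at most $N$ edges, and degrees at most $\Delta$.

Given such a graph, make a left variable for each vertex and a right variable for each edge. Give the two incidences of each edge opposite signs $s_{\alpha\beta}=\pm1$. Then

$$\mathrm{val}=\max_{f_\alpha,g_\beta\in[-1,1]}\ \sum_{\text{incidences }(\alpha,\beta)}s_{\alpha\beta}f_\alpha g_\beta$$

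is attained at $\pm1$ values, and equals twice the maximum cut. Let $\iota$ be the number of incidences.

**Bins.** Put $b=\lceil\sqrt N\rceil$ and $m=100\Delta^2b$. Distribute the variables of each side among $m$ bins, one variable at a time. When placing $\alpha$, avoid the following bins:

- those that already hold $b$ variables, of which there are at most $b$;
- those holding a variable that shares a neighbour with $\alpha$, at most $\Delta^2$;
- those already joined by an incidence to the bin of a placed neighbour of $\alpha$, at most $\Delta^2b$.

Some bin is always available. At the end, any two bins are joined by at most one incidence, and each bin is joined to at most $\Delta b\le m/200$ others. Identify the variables in each bin with distinct coordinates in $[b]$.

**An asymmetric matrix.** For large $m$ there is $S\in\{\pm1\}^{m\times m}$ with two properties:

1. Each row has at most $2m/3$ positive entries.
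2. If permutations $\phi,\psi$ of $[m]$ move $h$ indices in total, then $S_{pq}\ne S_{\phi(p)\psi(q)}$ for at least $hm/24$ cells $(p,q)$.

Choose $S$ at random. The map $(\phi,\psi)$ moves at least $hm/2$ cells. From its cycles we can select at least $hm/6$ disjoint pairs, each consisting of a cell and its image. These pairs disagree independently with probability $1/2$. By Hoeffding's inequality, the probability that fewer than a quarter disagree is at most $e^{-hm/48}$.

At most $(2m^2)^h$ pairs $(\phi,\psi)$ move $h$ indices. The expected number of failures, including unbalanced rows, is thus at most

$$me^{-m/18}+\sum_{h\ge1}\big(2m^2e^{-m/48}\big)^h<1 .$$

Given some entries of $S$, the conditional probability of each failure is a binomial tail. The method of conditional expectations therefore constructs $S$ in time $2^{O(m\log m)}$.

**Two sign matrices.** Let the *rows* be the pairs $(p,x)\in[m]\times\{\pm1\}^b$, and let the *columns* be the pairs $(q,y)\in[m]\times\{\pm1\}^{b+4}$. There are $n_1=m2^b$ rows and $n_2=16n_1$ columns.

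Define matrices $X$ and $X'$ at the cell $((p,x),(q,y))$ as follows. If left bin $p$ and right bin $q$ are joined by an incidence $(\alpha,\beta)$, call the cell *live*, and put $X=x_\alpha y_\beta$ and $X'=s_{\alpha\beta}x_\alpha y_\beta$. Otherwise put $X=X'=S_{pq}$. At most a $1/200$ fraction of any row or column is live.

For permutations $\sigma$ of the rows and $\tau$ of the columns, let $\mathrm{dis}(\sigma,\tau)$ be the fraction of cells $(r,c)$ with $X(r,c)\ne X'(\sigma r,\tau c)$. We claim that

$$\min_{\sigma,\tau}\mathrm{dis}(\sigma,\tau)=\frac{\iota-\mathrm{val}}{2m^2}.\tag{A.1}$$

First suppose that $\sigma$ and $\tau$ preserve bins. Then only live cells disagree. For $\alpha$ in bin $p$, let $f_\alpha$ be the average over $x$ of $x_\alpha x'_\alpha$, where $\sigma(p,x)=(p,x')$. Define $g_\beta$ from $\tau$ in the same way. Then

$$\mathrm{dis}(\sigma,\tau)=\frac1{2m^2}\sum_{(\alpha,\beta)}(1-s_{\alpha\beta}f_\alpha g_\beta).$$

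Flipping coordinates realizes every choice of $f_\alpha,g_\beta\in\{\pm1\}$. So (A.1) holds for bin-preserving permutations.

In general, call a row or column *displaced* if it leaves its bin. Let $\mu$ be the fraction of displaced rows plus the fraction of displaced columns. Extend $S$ to a matrix $\bar S$ on rows and columns, constant on each pair of bins.

The fraction of cells with $\bar S(r,c)\ne\bar S(\sigma r,\tau c)$ is bilinear in the two doubly stochastic matrices that record movement between bins. The quantity $\mu$ is affine in them. Property 2 and Birkhoff's theorem show that this fraction is at least $\mu/24$. All these cells lie in displaced rows or columns.

Those that are live, or are mapped to live cells, make up at most a $\mu/100$ fraction of all cells. Hence displaced rows and columns contribute at least $\mu/24-\mu/100$ to $\mathrm{dis}$. Redefine $\sigma$ and $\tau$ on them so that bins are preserved. Their contribution falls to at most $\mu/200$, and no other cell is affected. This proves (A.1).

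**The instance.** The pattern has a looped clique on the rows and a looped clique on the columns. Row $r$ is adjacent to column $c$ when $X(r,c)=1$. All cluster sizes are one, so $n=17n_1$. By Property 1, each row is adjacent to at most $3n_2/4$ columns.

The points are a second copy of the rows and columns. Distinct points on the same side are at distance 1, and $\delta(r,c)=32-X'(r,c)/2$. This is a metric.

We show that an optimal assignment preserves sides. Suppose that an assignment sends $h>0$ rows to column points, and hence $h\le n_1$ columns to row points. Exchange these in pairs. Call an edge of the pattern *long* if its ends are sent to different sides.

Before the exchange, $h(n_2-h)$ edges of the column clique were long, and at most $h(3n_2/4+n_1)$ row–column edges were not. Afterwards, exactly the row–column edges are long. The number of long edges therefore falls by at least $h(n_2/4-2n_1)=2hn_1$.

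An edge costs 32 if it is long and 0 otherwise, plus a remainder in $[-\frac12,1]$. At most $2hn$ remainders change. The cost thus falls by at least $64hn_1-3hn=13hn_1>0$.

A side-preserving assignment $(\sigma,\tau)$ costs a known constant minus $\frac14\sum_{r,c}(1+X(r,c))X'(\sigma r,\tau c)$. This is another known constant plus $\frac12n_1n_2\,\mathrm{dis}(\sigma,\tau)$. By (A.1),

$$\mathrm{OPT}=C_0-\frac{n_1n_2}{4m^2}\,\mathrm{val}$$

for a known $C_0$. Also $\mathrm{OPT}\le17n^2=O(n_1n_2)$.

A $(1+\epsilon)$-approximation therefore determines $\mathrm{val}$ to within $O(\epsilon m^2)=O(\epsilon N)$. Since $n=2^{O(\sqrt N)}$, a PTAS would estimate the maximum cut to within $\gamma_0N$ in time $2^{O(\sqrt N\log N)}$, contradicting ETH. ∎
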